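# Pseudoconvexity of the ratio between a polynomial and a power of an affine function

Claude

*Autonomous unpublished manuscript*

**Summary.** We study $h=P/\ell^p$, where $P$ is a polynomial of degree at most $d\ge2$, $\ell$ is a nonconstant affine function and $p$ is real. Carosi and Martein found a canonical form for the pseudoconvex ratios on the halfspace $\ell>0$ when $P$ is a quadratic form and $p=3$ or $p=-1$. We prove that, for every $d$ and every $p\notin[0,d]$, $h$ is pseudoconvex there if and only if $P$ is a polynomial in $\ell$ satisfying an explicit sign condition. The same is true on every slab $0\le\alpha<\ell<\beta$ with $\beta/\alpha>(1+d/q)^2$, where $q$ is the distance from $p$ to $[0,d]$. The range of $p$ is exact, and the exponent $2$ is asymptotically optimal as $d\to\infty$, uniformly for $q$ bounded away from zero. When $P$ is homogeneous of degree $d$ and $\ell(0)\ne0$, we characterize pseudoconvexity on the halfspace for all real $p$. For fixed $d$ and rational $p$, pseudoconvexity on the halfspace is decidable in polynomial time if $d\le3$ or $p\notin[0,d]$, and NP-hard to decide otherwise.

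**Keywords** Pseudoconvexity, Fractional Programming, Incomplete Polynomials.

**AMS Math. Subj. Class.** 90C26, 90C32, 26B25, 41A10

## 1 Introduction

Pseudoconvexity makes every stationary point of a fractional objective a global minimizer, but it is difficult to recognize from the data. For this reason it has been studied one class of functions at a time (see [3] and [5, Chapter 7]). Quadratic functions divided by an affine function are treated in [4], and the square of an affine denominator in [7]. A recurring tool is the Charnes-Cooper transformation [9], which preserves pseudoconvexity [6].

Carosi and Martein [8] treated the cube of an affine denominator. They showed that, for $A\ne0$ and $b_0\neq0$, the function $x^TAx/(b^Tx+b_0)^3$ is pseudoconvex on the halfspace $b^Tx+b_0>0$ exactly when $A=\mu bb^T$ and $b_0<0$. They derived this from a similar canonical form for the product of a quadratic form and an affine function.

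In higher degree, the closest work we know concerns polynomials on the whole space. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [2] proved that a quasiconvex polynomial of odd degree depends on a single linear form, and that pseudoconvexity is NP-hard to decide in even degree at least four. Hardness results for convexity over boxes and for signomials are given in [1, 16].

We extend the canonical form of [8] to numerators of arbitrary degree $d$, homogeneous or not, and to every real exponent $p\notin[0,d]$ (Theorem 2). It follows from a statement on general open convex sets: if the denominator varies enough on the set, a quasiconvex ratio is constant along every line contained in it (Theorem 1). The amount of variation needed is governed by Lorentz's theory of incomplete polynomials [13, 15]. No lower bound on the variation is needed for $d\le3$, while one is needed for every $d\ge4$.

We then show that the range of exponents is exact and that the canonical form can hold only on slabs. Our bound on the width of the slab is asymptotically exact as $d\to\infty$, provided $p$ stays away from $[0,d]$ (Theorem 3). For homogeneous numerators and $b_0\neq0$, the setting of [8], we also settle the exponents $p\in[0,d]$ (Theorem 4). Finally we determine for which $d$ and rational $p$ a polynomial time test on the halfspace exists, assuming P $\ne$ NP (Theorem 5).

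## 2 Preliminary results and notations

The following notation is fixed throughout.

- $n\ge2$ and $d\ge2$ are integers, $b\in\mathbb R^n\setminus\{0\}$, $\ell(x)=b^Tx+b_0$ and $S=\{x:\ell(x)>0\}$.
- For $p\notin[0,d]$, $q$ is the distance from $p$ to $[0,d]$, so that $p=-q$ or $p=d+q$.
- For a nonempty open convex set $C\subseteq S$, the *width* is $w(C)=\log(\sup_C\ell/\inf_C\ell)\in(0,+\infty]$.
- $L(C)=\{v:C+\mathbb Rv=C\}$ is the lineality space of $C$. Since $\ell>0$ on $C$, we have $L(C)\subseteq b^\perp$.
- A *slab* is a set $\{x:\ell(x)\in I\}$, where $I\subseteq(0,+\infty)$ is a nonempty open interval. The halfspace $S$ is a slab of infinite width.

**Definition 1.** *A function $f$ on a convex set $C$ is quasiconvex if its sublevel sets are convex. A differentiable $f$ on an open convex set $C$ is pseudoconvex if $\nabla f(x)^T(y-x)<0$ whenever $x,y\in C$ and $f(y)<f(x)$.*

We use these standard facts (see [3]).

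- Pseudoconvex functions are quasiconvex, and their critical points are global minimizers.
- Pointwise limits of quasiconvex functions are quasiconvex.
- A $C^2$ function $f$ is pseudoconvex if and only if $s\mapsto f(x+sv)$ has a local minimum at $0$ whenever $\nabla f(x)^Tv=0$.
- If a form $P$ of degree $d$ is nonnegative and quasiconvex on $\mathbb R^n$, then $P^{1/d}$ is the gauge of the convex set $\{P\le1\}$. Hence $P^{1/d}$ and $P$ are convex.

The next two lemmas are known [3, 6]. We include their short proofs.

**Lemma 1.** *Let $T(x)=(Mx+c)/\lambda(x)$ be a generalized Charnes-Cooper transformation, with $\lambda$ affine and positive on the open convex set $C$. If $g$ is pseudoconvex on an open convex set containing $T(C)$, then $g\circ T$ is pseudoconvex on $C$.*

*Proof.* Use the chain rule and the identity $T'(x)(y-x)=\frac{\lambda(y)}{\lambda(x)}\,(T(y)-T(x))$. ∎

**Lemma 2.** *Let $N\ge0$ be convex and $D>0$ concave on an open convex set, and let $r>0$. If $f=(N/D)^r$ is differentiable, then it is pseudoconvex.*

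*Proof.* Let $f(y)<f(x)$. Put $\lambda=N(x)/D(x)>0$, $\kappa=\lambda D(y)-N(y)>0$ and $x_s=x+s(y-x)$. Convexity of $N-\lambda D$ gives $f(x_s)^{1/r}\le\lambda-s\kappa/D(x_s)$ for $0\le s\le1$. Letting $s\downarrow0$ gives $\nabla f(x)^T(y-x)<0$. ∎

The third lemma is a version, for real exponents, of the classical restriction on the points where an incomplete polynomial can attain its maximum modulus [13, 15].

**Lemma 3.** *Let $\pi$ be a real polynomial of degree at most $d$, let $p\notin[0,d]$ and $H(t)=t^{-p}\pi(t)$. Suppose that $0<t_1<t_2$, that $|H|\le1$ on $[t_1,t_2]$, and that $|H(t_1)|=|H(t_2)|=1$. Then $t_2/t_1\le(1+d/q)^2$.*

*Proof.* Choose $c>0$ and $\rho\in(0,1)$ with $t_1=c(1-\rho)^2$ and $t_2=c(1+\rho)^2$. Set
$$t(\zeta)=c(1-\rho\zeta)(1-\rho/\zeta),\qquad \Psi(\zeta)=c^{-p}(1-\rho\zeta)^{-2p}\,\zeta^d\,\pi(t(\zeta)).$$
The function $\Psi$ is holomorphic for $|\zeta|<1/\rho$. On the unit circle $t(\zeta)=c|1-\rho\zeta|^2\in[t_1,t_2]$ and $|\Psi(\zeta)|=|H(t(\zeta))|$. By the maximum principle, $|\Psi|\le1$ on the closed unit disc, with equality at $\pm1$.

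Therefore the derivatives of $s\mapsto\log|\Psi(\pm s)|$ at $s=1$ are nonnegative. Since $t'(\pm1)=0$, this reads
$$d+\frac{2p\rho}{1-\rho}\ge0,\qquad d-\frac{2p\rho}{1+\rho}\ge0 .$$
If $p=-q$, the first inequality gives $\sqrt{t_2/t_1}=1+\frac{2\rho}{1-\rho}\le1+\frac dq$. If $p=d+q$, the second gives $\sqrt{t_1/t_2}=1-\frac{2\rho}{1+\rho}\ge\frac q{d+q}$. ∎

## 3 Pseudoconvex fractional functions of arbitrary degree

### 3.1 Pseudoconvexity of the ratio between a polynomial and a power of an affine function

Let $P$ be a real polynomial of degree at most $d$, and let
$$h(x)=\frac{P(x)}{\ell(x)^p},\qquad x\in S. \tag{1}$$
Negative values of $p$ give products. We begin with a necessary condition that needs only quasiconvexity.

**Theorem 1.** *Let $p\notin[0,d]$ and let $C\subseteq S$ be nonempty, open and convex. Assume that*
$$d\le3\qquad\text{or}\qquad w(C)>2\log(1+d/q). \tag{2}$$
*If $h$ is quasiconvex on $C$, then $P(x+v)=P(x)$ for all $x\in\mathbb R^n$ and $v\in L(C)$.*

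*Proof.* Suppose that the conclusion fails for some $v\in L(C)$. Then
$$P(x+uv)=\sum_{j=0}^kP_j(x)u^j,\qquad k\ge1,\quad P_k\not\equiv0,\quad \deg P_k\le d-k .$$
The set $\{P_k\ne0\}$ is dense. We can therefore choose $x_1,x_2\in C$ in it such that the values $t_i=\ell(x_i)$ satisfy $t_1<t_2$ and, if $d\ge4$, also $t_2/t_1>(1+d/q)^2$.

Parametrize the segment $[x_1,x_2]$ affinely by $x(t)$, with $\ell(x(t))=t$, and put $a(t)=P_k(x(t))$. Since $b^Tv=0$,
$$g(u,t):=\lim_{\lambda\to+\infty}\lambda^{-k}h(x(t)+\lambda uv)=t^{-p}a(t)u^k .$$
Thus $g$ is quasiconvex on $\mathbb R\times[t_1,t_2]$. If $k$ is even, this forces $a\ge0$ on $[t_1,t_2]$, because $-u^k$ is not quasiconvex.

For either parity there are then $u_1,u_2$ with $g(u_i,t_i)=1$, and we take them positive if $k$ is even. Let $\chi$ be the affine function with $\chi(t_i)=u_i$, and put
$$H(t)=g(\chi(t),t)=t^{-p}a(t)\chi(t)^k .$$
The polynomial $a\chi^k$ has degree at most $d$. Moreover $H(t_1)=H(t_2)=1$, and quasiconvexity gives $H\le1$ on $[t_1,t_2]$.

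Suppose that $k$ is odd. Quasiconvexity on the segment joining $(-u_1,t_1)$ and $(-u_2,t_2)$ gives $-H\le-1$. Hence $H\equiv1$, and $t^p$ agrees on an interval with a polynomial of degree at most $d$. This is impossible for $p\notin[0,d]$.

So $k$ is even and $0\le H\le1$. If $d\ge4$, Lemma 3 contradicts the choice of $t_1$ and $t_2$.

If $d\le3$, then $k=2$. The functions $a$ and $\chi$ are affine and positive on $[t_1,t_2]$, and $a$ is constant if $d=2$. Hence $(a\chi^2)^{1/d}$ is a geometric mean of positive affine functions, and so it is concave. It agrees at $t_1$ and $t_2$ with the strictly convex function $t^{p/d}$. This gives $H>1$ on $(t_1,t_2)$, a contradiction. ∎

On slabs this condition leads to a complete characterization.

**Theorem 2.** *Let $p\notin[0,d]$ and $P\not\equiv0$, and let $C=\{x:\ell(x)\in I\}$ be a slab satisfying (2), for instance $C=S$. Then $h$ is pseudoconvex on $C$ if and only if it has the canonical form*
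$$h(x)=\frac{\pi(\ell(x))}{\ell(x)^p},\qquad \pi(t)=\sum_{j=0}^d\pi_jt^j, \tag{3}$$
*and the polynomial $W(t)=\sum_{j=0}^d(j-p)\pi_jt^j$ satisfies one of the following conditions:*

*a) $W$ has no zero in $I$;*

*b) $W$ vanishes at exactly one point of $I$, and changes sign there from negative to positive.*

*Proof.* Here $L(C)=b^\perp$, so Theorem 1 shows that (3) is necessary. If (3) holds, then $h$ is pseudoconvex on $C$ exactly when $\phi(t)=t^{-p}\pi(t)$ is pseudoconvex on $I$. We have $\phi'(t)=t^{-p-1}W(t)$, and $W\not\equiv0$ because $j\ne p$ for $0\le j\le d$.

Let $\phi$ be pseudoconvex. Every zero of $W$ in $I$ is a global minimizer of $\phi$. Two such zeros would make $\phi$ constant between them, so there is at most one, and at a minimizer $W$ must pass from negative to positive values. Conversely, a) and b) each imply the condition in Definition 1. ∎

*Remark 1.* The map $\pi\mapsto W$ is a linear bijection. Theorem 2 therefore lists all the nonzero pseudoconvex ratios: choose any $W$ of degree at most $d$ satisfying a) or b), and divide its $j$-th coefficient by $j-p$. For $d=2$ and $p\in\{-1,3\}$, it extends the canonical forms of [8] to all quadratic numerators and to arbitrarily narrow slabs.

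### 3.2 Pseudoconvexity outside the canonical form

We now examine the hypotheses of Theorem 2. Write $t=\ell(x)$, and let $u$ be an affine function of $x$ that is not a function of $t$. For a positive $C^2$ function $F$ we have
$$(F^{-1/2})''=-\tfrac14F^{-5/2}\,(2FF''-3F'^2).$$
Applying Lemma 2 to $(|u|/F^{-1/2})^2$ gives
$$F>0\ \text{ and }\ 2FF''\ge3F'^2\ \text{ on } I\quad\Longrightarrow\quad u^2F(t)\text{ is pseudoconvex on }\{t\in I\}. \tag{4}$$

*Example 1.* Let $d=4$, $p=-1$ and $F(t)=t(2t^2-5t+4)=1+(t-1)^2+2(t-1)^3$. For $|t-1|<0.1$ we have $F\ge1$, $F''\ge0.8$ and $|F'|\le0.26$. By (4), $x_1^2(2x_2^2-5x_2+4)\,x_2$ is pseudoconvex on the slab $0.9<x_2<1.1$, although it is not of the form (3).

To obtain wide slabs, we approximate a fixed function satisfying (4) by functions $t^qa(t)$ with $a$ a polynomial. Qualitative approximation theorems of this kind are due to Saff and Varga [15] and to Pritsker and Varga [14]. The idea of distributing zeros according to a weighted equilibrium measure comes from that theory. We need estimates that are uniform in $q$, so we give a direct construction.

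**Lemma 4.** *Let $0<\gamma<1$. For all sufficiently large integers $m$ and every real $q\ge(\log m)^2$, there are a real polynomial $a$ of degree at most $m+2$ and numbers $0<\alpha<\beta$ such that*
$$\log(\beta/\alpha)\ge2\gamma\log(1+m/q),$$
*and $F(t)=t^qa(t)$ satisfies $F>0$ and $2FF''>3F'^2$ on $[\alpha,\beta]$.*

*Proof.* Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)e^{-4\varepsilon}/(1+4\varepsilon)\ge\gamma$. Define $\sigma\in(0,1)$, $\delta$, $\rho$ and $\eta$ by
$$\frac{2q\sigma}{1-\sigma}=(1-\varepsilon)m,\qquad\delta=\varepsilon(1-\sigma),\qquad\rho=\sigma e^{-\delta},\qquad\eta=e^{-\varepsilon m\delta}.$$
Since $1-\sigma\ge q/(q+m)$, for large $m$ we have $\delta\ge\varepsilon/(m+1)$ and $m\delta\ge\frac\varepsilon2(\log m)^2$. Hence
$$\eta\,\delta^{-5}\to0\quad\text{as }m\to\infty,\text{ uniformly in }q. \tag{5}$$
We assume from now on that $\eta\le1/2$. All powers and logarithms are principal.

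*Choice of the zeros.* On the annulus $e^{-\delta}\le|\zeta|\le e^{\delta}$ both $|\rho\zeta|$ and $|\rho/\zeta|$ are at most $\sigma$. So
$$E(\zeta)=\zeta^m(1+\rho\zeta)^q(1+\rho/\zeta)^{-q}$$
is holomorphic and zero-free near this annulus, and $|E|=1$ on the unit circle. Moreover
$$\frac{\zeta E'(\zeta)}{E(\zeta)}=m+q\sum_{k\ge1}(-1)^{k-1}\rho^k(\zeta^k+\zeta^{-k}). \tag{6}$$
The real part of (6) is at least $m-2q\sigma/(1-\sigma)=\varepsilon m$. Integrating along radii gives $|E|\le\eta$ on the inner circle $\Gamma_-$ and $|1/E|\le\eta$ on the outer circle $\Gamma_+$. We can therefore write
$$\frac{E'}{E-1}=\frac{E'}E+\big(\log(1-1/E)\big)'\ \text{ on }\Gamma_+,\qquad\frac{E'}{E-1}=\big(\log(1-E)\big)'\ \text{ on }\Gamma_- . \tag{7}$$
By (6), (7) and the argument principle, $E-1$ has exactly $m$ zeros $\zeta_1,\dots,\zeta_m$ in the annulus, counted with multiplicity. They are symmetric under conjugation, so $\omega(z)=\prod_j(1-z/\zeta_j)$ is a real polynomial.

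*Approximation on a disc.* For $|z|\le e^{-2\delta}$ the residue theorem gives
$$\sum_j\log(1-z/\zeta_j)=\frac1{2\pi i}\Big(\oint_{\Gamma_+}-\oint_{\Gamma_-}\Big)\log(1-z/\zeta)\,\frac{E'(\zeta)}{E(\zeta)-1}\,d\zeta .$$
Insert (7). By (6) and the expansion $\log(1-z/\zeta)=-\sum_{k\ge1}z^k\zeta^{-k}/k$, the term $E'/E$ contributes $-q\log(1+\rho z)$.

Integrate the other two terms by parts. On $\Gamma_\pm$ we have $|\log(1-E^{\mp1})|\le2\eta$ and
$$\big|\zeta\,\partial_\zeta\log(1-z/\zeta)\big|=\Big|\frac z{\zeta-z}\Big|\le\frac1\delta .$$
Each of these terms thus has modulus at most $2\eta/\delta$. For large $m$ we conclude, with an absolute implied constant, that
$$G(z):=(1+\rho z)^q\omega(z)=1+O(\eta/\delta),\qquad|z|\le e^{-2\delta}.$$

*Passage to an interval.* Put $\tau=\rho e^{-3\delta}=\sigma e^{-4\delta}$ and
$$s=\tfrac12(\xi+1/\xi),\qquad t=1+\tau^2+2\tau s=(1+\tau\xi)(1+\tau/\xi).$$
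The real Laurent polynomial $\omega(e^{-3\delta}\xi)\,\omega(e^{-3\delta}/\xi)$ is invariant under $\xi\mapsto1/\xi$. It therefore equals $a_1(t)$ for a real polynomial $a_1$ of degree at most $m$. For $e^{-\delta}\le|\xi|\le e^\delta$ both factors of $t$ have positive real part, and so
$$t^qa_1(t)=G(e^{-3\delta}\xi)\,G(e^{-3\delta}/\xi)=1+O(\eta/\delta).$$
The corresponding values of $s$ fill the ellipse with foci $\pm1$ and major semiaxis $\cosh\delta$. This ellipse contains every point within distance $\delta^2/2$ of $[-1,1]$. By Cauchy's estimates, $t^qa_1(t)-1$ and its first two derivatives in $s$ are $O(\eta\delta^{-5})$ on $[-1,1]$.

Take $a=(1+s^2/4)\,a_1$. By (5), $F$ converges as a function of $s$ to $F_0=1+s^2/4$ in $C^2[-1,1]$, uniformly in $q$. Since
$$2F_0F_0''-3F_0'^2=1-s^2/2\ge1/2$$
and $s$ is affine in $t$, the required inequalities hold for large $m$ on $[\alpha,\beta]=[(1-\tau)^2,(1+\tau)^2]$.

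Finally, $\tau\ge\sigma e^{-4\varepsilon}$ and $1-\tau\le1-\sigma+4\delta=(1+4\varepsilon)(1-\sigma)$. Hence
$$\sqrt{\beta/\alpha}=1+\frac{2\tau}{1-\tau}\ge1+\frac{\gamma m}q\ge\Big(1+\frac mq\Big)^{\gamma}.\qquad∎$$

Let $w^*(d,p)$ be the supremum of the widths of the slabs on which some function (1), not of the form (3), is pseudoconvex. If there is no such slab, set $w^*(d,p)=0$.

**Theorem 3.**

*i) If $0\le p\le d$, then $w^*(d,p)=+\infty$, and the canonical form already fails on $S$.*

*ii) If $p\notin[0,d]$, then $w^*(d,p)=0$ for $d\le3$, and $0<w^*(d,p)\le2\log(1+d/q)$ for $d\ge4$.*

*iii) For every $q_0>0$,*
$$\lim_{d\to\infty}\frac{w^*(d,p)}{2\log(1+d/q)}=1,$$
*uniformly over all $p$ at distance $q\ge q_0$ from $[0,d]$.*

*iv) If a nonempty open convex set $C\subseteq S$ is not a slab, then for every real $p$ some function (1), not of the form (3), is pseudoconvex on $C$.*

*Proof.* i) Choose an integer $j\in[0,d-2]$ with $0\le p-j\le2$. By Lemma 2, $u^2t^j/t^p=(|u|/t^{(p-j)/2})^2$ is pseudoconvex on $S$.

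ii) The upper bounds follow from Theorem 2. For $d\ge4$, let $a$ be the second order Taylor polynomial of $t^p(1+(t-1)^2)$ at $t=1$. Then $F=t^{-p}a$ satisfies $F(1)=1$, $F'(1)=0$ and $F''(1)=2$. So (4) applies on an interval around $1$.

iii) First let $p=-q$, and fix $\gamma\in(0,1)$. Put $J=\lceil(\log d)^2\rceil$. Take $j=0$ if $q\ge J$, and $j=J$ otherwise. For large $d$, apply Lemma 4 with $m=d-4-j$ and exponent $q+j$.

The polynomial $A(t)=t^ja(t)$ has degree at most $d-2$. By (4), $u^2A(t)t^q$ is pseudoconvex on a slab $\alpha<t<\beta$ of width at least $2\gamma\log(1+m/(q+j))$. There are two cases.

- If $j=0$, concavity of the logarithm gives $\log(1+m/q)\ge\frac md\log(1+d/q)$, and $m/d\to1$.
- If $j=J$, then $q_0\le q<J$. Both $\log(1+m/(q+j))$ and $\log(1+d/q)$ equal $\log d+O(\log\log d)$, with a constant depending only on $q_0$.

Letting $\gamma\to1$ and using ii) proves the claim for $p=-q$.

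For $p=d+q$, compose the same function with the Charnes-Cooper transformation $(u,t)\mapsto(u/t,1/t)$. By Lemma 1, the result
$$\frac{u^2\,t^{d-2}A(1/t)}{t^{d+q}}$$
is pseudoconvex on $1/\beta<t<1/\alpha$. This slab has the same width, and the numerator is a polynomial of degree at most $d$.

iv) There is a point $z\notin C$ with $\ell(z)\in\ell(C)$. By separation, some affine function $\chi$ is positive on $C$ and satisfies $\chi(z)\le0$. It is therefore not a function of $\ell$. If $0\le p\le1$, then $\chi/\ell^p$ is pseudoconvex on $C$ by Lemma 2. Otherwise Lemma 2 applies to $f=\ell^p/\chi>0$, and $-1/f=-\chi/\ell^p$ is pseudoconvex as well. ∎

*Remark 2.* We do not determine the exact value of $w^*(d,p)$ for an individual $d\ge4$ and $p\notin[0,d]$.

### 3.3 Pseudoconvexity of the ratio between a form and a power of an affine function

For homogeneous numerators all exponents can be treated. A Charnes-Cooper transformation turns $h$ into a product of two functions of separate variables. Condition b) below is in the spirit of the convexity indices of Debreu and Koopmans [11] and of Crouzeix and Lindberg [10]. Our proof is direct and allows $P$ to vanish or change sign.

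**Theorem 4.** *Let $P\not\equiv0$ be a form of degree $d\ge2$, let $b_0\ne0$ and let $p\in\mathbb R$. Put $\Pi=\{y:b^Ty=1\}$ and $r=\max\{p,d-p\}$. Then $h$ is pseudoconvex on $S$ if and only if at least one of the following holds:*

*a) $b_0>0$, $0\le p\le d$, and $P$ is convex on $\mathbb R^n$;*

*b) $b_0<0$, $0\le p\le d$, $P\ge0$ on $\Pi$, and $P^{1/r}$ is convex on $\Pi$;*

*c) $b_0<0$, $p\notin(0,d)$, and $P(x)=\mu(b^Tx)^d$ for some $\mu\ne0$.*

*Proof. Case $p\notin[0,d]$.* A form of degree $d$ is a polynomial in $\ell$ exactly when it equals $\mu(b^Tx)^d=\mu(\ell-b_0)^d$. In that case
$$W(t)=\mu(t-b_0)^{d-1}\big((d-p)t+pb_0\big).$$
The zeros $b_0$ and $pb_0/(p-d)$ are distinct, and both have the sign of $b_0$. By Theorem 2, $h$ is pseudoconvex exactly when c) holds.

*Case $0\le p\le d$, $b_0>0$.* The origin belongs to $S$ and is a critical point of $h$. If $h$ is pseudoconvex, the origin is a minimizer, so $P\ge0$ near $0$ and hence everywhere. Also $P(x)=\lim_{\varepsilon\downarrow0}b_0^p\varepsilon^{-d}h(\varepsilon x)$ is quasiconvex on $\mathbb R^n$. Thus $P$ is convex.

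Conversely, a convex $P$ is minimized at its critical point $0$. So $P\ge0$ and $P^{1/d}$ is convex, and Lemma 2 applies to $h=(P^{1/d}/\ell^{p/d})^d$.

*Case $0\le p\le d$, $b_0<0$.* The transformation
$$y=\frac x{b^Tx},\qquad z=\frac{|b_0|}{b^Tx}$$
maps $S$ bijectively onto $\Pi\times(0,1)$, with inverse $x=|b_0|y/z$. It turns $h$ into $|b_0|^{d-p}g$, where
$$g(y,z)=\frac{P(y)}{z^{d-p}(1-z)^p}.$$
By Lemma 1, applied in both directions with affine coordinates on $\Pi$, $h$ is pseudoconvex if and only if $g$ is.

For $A,B\in[0,1]$ the function $z^A(1-z)^B$ is concave on $(0,1)$, because its second derivative divided by the function itself is
$$\frac{A(A-1)}{z^2}-\frac{2AB}{z(1-z)}+\frac{B(B-1)}{(1-z)^2}\le0 .$$
Taking $A=(d-p)/r$ and $B=p/r$, Lemma 2 shows that b) is sufficient. Under c) we have $p\in\{0,d\}$, and $g$ is a function of $z$ alone with nowhere vanishing derivative. So c) is sufficient too.

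Now let $g$ be pseudoconvex. Replacing $z$ by $1-z$ exchanges $p$ and $d-p$, so we may assume $r=d-p$. Then
$$P(y)/z^r=\lim_{\varepsilon\downarrow0}\varepsilon^rg(y,\varepsilon z)$$
is quasiconvex on $\Pi\times(0,+\infty)$. The closure of its sublevel set at level $1$ is the epigraph of $N=\max\{P,0\}^{1/r}$. Hence $N$ is convex on $\Pi$, and b) holds if $P\ge0$ on $\Pi$.

It remains to consider the case where $P(y_0)<0$ for some $y_0\in\Pi$. If $0<p<d$, then $g(y_0,\cdot)$ tends to $-\infty$ at both ends of $(0,1)$, which contradicts quasiconvexity. So $p\in\{0,d\}$ and $r=d$.

Fixing $z$ shows that $P$ is pseudoconvex on $\Pi$. If $P(y_1)=0$ for some $y_1\in\Pi$, then $c=\nabla P(y_1)^T(y_1-y_0)>0$, and
$$N\big(y_1+s(y_1-y_0)\big)\sim(cs)^{1/d}\quad\text{as }s\downarrow0 .$$
This is impossible, since a finite convex function is locally Lipschitz. Hence $P<0$ on $\Pi$.

A nonconstant polynomial in one variable that is bounded above tends to $-\infty$ in both directions, so it is not quasiconvex. Thus $P$ is constant on every line of $\Pi$, and homogeneity gives c). ∎

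For $d=2$ and $p=3$, Theorem 4 is Theorem 7 of [8]. In higher degree, condition b) can single out one exponent.

*Example 2.* The function $x_1^2(x_1^2+x_2^2)/(x_2-1)^p$ is pseudoconvex on $x_2>1$ if and only if $p=2$. Indeed only b) can apply, and on $\Pi$ we have $P=y^2(1+y^2)$. For $p=2$ we get $r=2$, and $|y|\sqrt{1+y^2}$ is convex. For every other $p\in[0,4]$ we get $r>2$, and $P^{1/r}$ is not Lipschitz near $y=0$.

### 3.4 Testing pseudoconvexity

For $p\notin[0,d]$, Theorem 2 gives the following test on $S$.

**ALGORITHM**

**STEP 1.** Write $P$ in affine coordinates $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ with $t=\ell(x)$. If $P\equiv0$, STOP: $h$ is pseudoconvex. If $P$ depends on $u$, STOP: $h$ is not pseudoconvex.

**STEP 2.** Form $W$ and count its distinct positive zeros by Sturm's theorem. If there are none, STOP: $h$ is pseudoconvex. If there are at least two, STOP: $h$ is not pseudoconvex.

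**STEP 3.** Declare $h$ pseudoconvex exactly when the lowest order nonzero coefficient of $W$ is negative and its leading coefficient is positive.

For the remaining exponents we use three published results.

- (A) Deciding convexity of quartic forms is strongly NP-hard [2, Theorem 2.1].
- (B) A polynomial of odd degree that is quasiconvex on the whole space is a polynomial in one linear form [2, Proposition 4.6].
- (C) Let $Q_1,\dots,Q_k$ be integer polynomials of degree at most two, in any number of variables, and let $R$ be an integer polynomial in $k$ variables. For fixed $k$ and fixed $\deg R$, the real solvability of $R(Q_1,\dots,Q_k)=0$ is decidable in polynomial time [12, Theorem 1.2 and Corollary 1.6].

**Theorem 5.** *Fix $d\ge2$ and a rational $p$. Consider the problem of deciding whether $h$ is pseudoconvex on $S$, given $n$ and the rational coefficients of $\ell$ and of a polynomial $P$ of degree at most $d$. This problem is solvable in polynomial time if $d\le3$ or $p\notin[0,d]$. Otherwise it is strongly NP-hard.*

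*Proof.* For $p\notin[0,d]$ the algorithm above runs in polynomial time.

Let $d\ge4$ and $0\le p\le d$. Choose an integer $j\in[0,d-4]$ with $0\le p-j\le4$. Given a quartic form $\Phi(u)$, take $\ell=t$ and $P=t^j\Phi(u)$. If $\Phi$ is convex, then $h=(\Phi^{1/4}/t^{(p-j)/4})^4$ is pseudoconvex by Lemma 2. If $h$ is pseudoconvex, then so is $\Phi=h(\cdot,1)$. Its critical point $0$ is then a minimizer, so $\Phi$ is nonnegative and quasiconvex, hence convex. Hardness follows from (A).

Finally let $d\le3$, and use the coordinates of STEP 1. For a point $(u,t)$ with $t>0$ and a direction $(\xi,\tau)$, put $\psi(s)=P(u+s\xi,t+s\tau)$. The derivative of $h$ along this line has the sign of
$$(t+s\tau)\psi'(s)-p\tau\psi(s)=v_0+v_1s+v_2s^2+v_3s^3 .$$
By the local minimum criterion of Section 2, $h$ fails to be pseudoconvex exactly when some $(u,t,\xi,\tau)$ with $t>0$ satisfies one of the systems
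$$v_0=0>v_1;\qquad v_0=v_1=0\ne v_2;\qquad v_0=v_1=v_2=0>v_3. \tag{8}$$

Suppose that $P$ has degree at most two in $u$. Then
$$P=u^T(A_0+tA_1)u+(c_0+tc_1+t^2c_2)^Tu+\pi(t),$$
with $A_0$ and $A_1$ symmetric. The $v_i$ are polynomials of bounded degree in the fourteen quantities
$$t,\ \ \tau,\ \ u^TA_iu,\ \ u^TA_i\xi,\ \ \xi^TA_i\xi\ \ (i=0,1),\qquad c_j^Tu,\ \ c_j^T\xi\ \ (j=0,1,2).$$
Each of these has degree at most two in $(u,t,\xi,\tau)$. A condition $z<0$ is equivalent to the solvability of $\theta^2z+1=0$, and $z\ne0$ to that of $\theta z=1$. After summing squares and clearing denominators, each system in (8), together with $t>0$, becomes one equation of type (C) with $k\le16$.

Suppose instead that $P$ has degree three in $u$. Its cubic part in $u$ does not depend on $t$. If $h$ is pseudoconvex, (B) shows that each $P(\cdot,t)$ with $t>0$ is a polynomial in one linear form. This form is determined up to a factor by the cubic part, so it is the same for all $t$. Hence the subspace $\{\xi:\xi^T\nabla_uP\equiv0\}$ has codimension one in $\mathbb R^{n-1}$.

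This subspace can be computed by linear algebra, and we reject the instance if its codimension is not one. Otherwise a rational change of coordinates reduces $u$ and $\xi$ to scalars. The systems (8) then have four unknowns, and (C) applies again. ∎

## References

1. Ahmadi AA, Hall G (2020) On the complexity of detecting convexity over a box. Mathematical Programming 182:429-443
2. Ahmadi AA, Olshevsky A, Parrilo PA, Tsitsiklis JN (2013) NP-hardness of deciding convexity of quartic polynomials and related problems. Mathematical Programming 137:453-476 (numbering as in arXiv:1012.1908)
3. Avriel M, Diewert WE, Schaible S, Zang I (1988) Generalized Concavity. Plenum Press, New York
4. Cambini A, Crouzeix JP, Martein L (2002) On the pseudoconvexity of a quadratic fractional function. Optimization 51
5. Cambini A, Martein L (2009) Generalized Convexity and Optimization. Springer, Berlin
6. Cambini A, Martein L, Schaible S (2005) Pseudoconvexity under the Charnes-Cooper transformation. Pacific Journal of Optimization
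7. Carosi L, Martein L (2004) On the pseudoconvexity and pseudolinearity of some classes of fractional functions. Report n. 247, Department of Statistics and Applied Mathematics, University of Pisa
8. Carosi L, Martein L (2005) Some classes of pseudoconvex fractional functions via the Charnes-Cooper transformation. Report n. 270, Department of Statistics and Applied Mathematics, University of Pisa
9. Charnes A, Cooper WW (1962) Programming with linear fractional functionals. Naval Research Logistics Quarterly 9:181-186
10. Crouzeix JP, Lindberg PO (1986) Additively decomposed quasiconvex functions. Mathematical Programming 35:42-57
11. Debreu G, Koopmans TC (1982) Additively decomposed quasiconvex functions. Mathematical Programming 24:1-38
12. Grigoriev D, Pasechnik DV (2005) Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Computational Complexity 14:20-52 (numbering as in arXiv:cs/0403008)
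13. Lorentz GG (1977) Approximation by incomplete polynomials (problems and results). In: Saff EB, Varga RS (eds) Padé and Rational Approximation:289-302. Academic Press, New York
14. Pritsker IE, Varga RS (1998) Weighted polynomial approximation in the complex plane. Constructive Approximation 14:475-492
15. Saff EB, Varga RS (1978) Uniform approximation by incomplete polynomials. International Journal of Mathematics and Mathematical Sciences 1:407-420
16. Zheng R, Sakos I, Varvitsiotis A (2026) Recognizing signomial convexity is hard. arXiv:2610.01812
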